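# DIMENSION-FREE ITERATION BOUNDS FOR PHASE I–PHASE II ALGORITHMS IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Todd's version of Anstreicher's projective algorithm starts from a positive infeasible point in \(n\) variables, and its error bounds decrease like \(\exp(-.3k/n)\). We give algorithms whose iteration bounds depend on the distance from the start to a solution instead of on \(n\). Suppose an optimal solution exists and the tolerance \(\varepsilon\) is fixed in advance. Our first algorithm needs \(O((1+H)\ln(1/\varepsilon))\) iterations, plus a term independent of \(\varepsilon\), where \(H<\sqrt n\) is a Hellinger distance from the start to any one optimal solution. The second must be given bounds on the distance, and can go below the square root. If some optimal solution is at most twice the starting point, and at most \(p\ge1\) of its components are below half their starting values, it needs \(O(n^{1/3}p^{1/6}\ln^3(2n/p)\ln(3n/\varepsilon))\) projections. Neither uses a "big M", an initial lower bound, or boundedness of the optimal set.

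**Keywords:** Linear programming, projective algorithm, infeasible start, warm start, iteration bounds.

## 1. INTRODUCTION

We study the linear programming problem
\[
(P)\qquad \min\ c^Tx,\qquad Ax=0,\quad d^Tx=1,\quad \xi^Tx=0,\quad x\ge0,
\]
in \(n\) variables. With \(e\) the vector of ones, we assume throughout that

(A1) \(Ae=0\) and \(d^Te=\xi^Te=1\);

(A2) \(d^Tx\ge0\) whenever \(Ax=0\) and \(x\ge0\).

A standard-form problem with any positive starting point takes this form after scaling and adding two variables. Todd [13], building on Anstreicher [1], also assumes

(A3) every nonzero \(x\ge0\) with \(Ax=0\) and \(d^Tx=\xi^Tx=0\) has \(c^Tx>0\).

His Theorem 3.1 says that, unless infeasibility is detected, a finite lower bound eventually appears and
\[
\xi^Tx^k\le (e^Tx^k/n)\exp(-.3k/n),
\]
with a similar estimate for the objective gap. The guaranteed rate is the same for good and bad starting points. Moreover, the factor \(e^Tx^k/n\) can delay progress arbitrarily long, even when an optimal solution is close to \(e\) (section 6).

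Later work reduced the factor \(n\) in the iteration count to \(\sqrt n\), both for a projective method (Shaw and Goldfarb [12]) and from infeasible starts (Ye, Todd and Mizuno [14]). Lee and Sidford [8] obtained the square root of the rank, up to logarithms. For warm starts, Freund [6] made the logarithmic factor depend on the distance to a solution, and Yıldırım and Wright [15] identified perturbations that a single correction absorbs. Linear programming has recently been shown to be strongly polynomial [11], with an explicit bound of degree 50 in the number of constraints [16]. All these general bounds retain a power of the dimension or the rank.

We measure the work against an arbitrary comparison point. Fix \(0\le\varepsilon<1\), and call \(y\) *\(\varepsilon\)-feasible* if \(y>0\), \(Ay=0\), \(d^Ty=1\) and \(\xi^Ty=\varepsilon\). Put \(\phi(s)=s-1-\ln s\) and
\[
D(y)=\sum_j\phi(y_j),\qquad E(y)=\sum_{j:\,y_j\notin[1/2,2]}\phi(y_j),
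\]
\[
B(y)=\min_{\mu>0}D(\mu y)=n\ln(e^Ty/n)-\sum_j\ln y_j .
\]
For each \(\varepsilon\)-feasible \(y\), we find an \(\varepsilon\)-feasible point at least as good as \(y\). Apart from logarithmic factors, this takes

- \((1+B(y))^{1/2}\) iterations, with no information about \(y\) (theorem 3.1); or
- \((1+D(y))^{1/3}(1+E(y))^{1/6}\) projections, given bounds on \(D(y)\), \(E(y)\) and \(\min_jy_j\) (theorem 4.1).

Neither bound involves \(n\) or the data except through \(y\). The second charges only a cube root for components that change moderately, and it can be smaller than the number of steps needed by any short-step method. With the barrier of [8], only a linearly independent set of components need be counted in \(B(y)\), at a cost polylogarithmic in \(n\) (theorem 5.1).

The closest precedents for theorem 3.1 are [10] and [5]. Nesterov and Nemirovski [10] bound the length of a central path by the geometric mean of the growth of the barrier and the growth of the logarithm of the path parameter. Dvurechensky and Nesterov [5] minimize a self-concordant function in a number of steps of roughly the square root of the initial gap. We use their Cauchy–Schwarz argument. Applied on the hyperplane \(d^Tx=1\), however, it leads to \(D(y)\). For \(y=(M,\dots,M,1)\) with \(M\) large, \(D(y)\) is about \(nM\), while \(B(y)\le\ln M\). Our lemma 2.1 extends the argument to a fractional objective, which yields \(B(y)\) without knowledge of a target value.

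Theorem 4.1 uses the width reduction of Christiano et al. [3], and box-constrained steps like those of Cohen et al. [4]. Cube-root bounds were known with polynomial dependence on \(1/\varepsilon\) (see Carmon et al. [2]) and for unit-capacity flows [7]. We know of no earlier bound that allows a general matrix and an unknown set of components tending to zero, and that interpolates between \(n^{1/3}\) and \(n^{1/2}\) as theorem 4.1 does, with logarithmic dependence on \(\varepsilon\).

There are some limitations. Unlike Todd, we fix \(\varepsilon\) beforehand and do not control the objective until \(\xi^Tx=\varepsilon\). We do not certify infeasibility, and we do not improve the best worst-case bounds for arbitrary starts. Arithmetic is exact throughout.

Sections 2 and 3 describe and analyze the first algorithm. Section 4 gives the second, section 5 changes the barrier, and section 6 contains two examples.

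## 2. THE ALGORITHM

Let \(V=\{x:Ax=0\}\) and \(\Omega=\{x\in V:x>0\}\). Let \(f\) be a standard self-concordant function on \(\Omega\), with positive definite Hessian, that tends to infinity at the boundary and has \(f(e)=0\) and \(f'(e)=0\). Thus \(f\ge0\). Our main choice is \(f=D\).

Write \(\|g\|_x^2=f''(x)[g,g]\), and let \(\|\cdot\|_x^*\) be the dual norm for linear forms on \(V\). We use the following standard facts [9, section 4.1], in which \(r=\|g\|_x\). If \(x+g\in\Omega\), then
\[
f(x+g)\ge f(x)+f'(x)g+r-\ln(1+r).\tag{2.1}
\]
If \(r<1\), then \(x+g\in\Omega\) and
\[
f(x+g)\le f(x)+f'(x)g-r-\ln(1-r),\tag{2.2}
\]
\[
\|f'(x+g)-f'(x)-f''(x)g\|^*_{x+g}\le r^2/(1-r)^2.\tag{2.3}
\]
Since \(d\) is nonzero and nonnegative on \(\Omega\), it follows that
\[
d^Tx>0,\qquad |d^Tg|\le d^Tx\,\|g\|_x\qquad(x\in\Omega,\ g\in V).\tag{2.4}
\]

The algorithm starts at \(x=e\), works with unnormalized points \(x\in\Omega\), and reports \(x^k=x/d^Tx\). Each phase decreases a ratio \(v=a^Tx/d^Tx\) over a subspace \(U\):

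- in phase I, \(a=\xi\) and \(U=V\);
- in phase II, \(a=c\) and \(U=\{x\in V:(\xi-\varepsilon d)^Tx=0\}\).

If \(a\) is a multiple of \(d\) on \(U\), we stop. In phase I no \(\varepsilon\)-feasible point then exists. In phase II all such points have the same cost, and we regard the iterates as constant from then on.

For a trial value \(u\), let \(g(u)\) solve the direction-finding subproblem
\[
(\mathrm{DFSP})\qquad \min\ f'(x)g+\tfrac12\|g\|_x^2,\qquad g\in U,\quad (a-ud)^T(x+g)=0 .
\]
Let \(v^+\) be the largest \(u<v\) with \(\|g(u)\|_x=1/5\). A *full step* moves to \(x^+=x+g(v^+)\), whose ratio is \(v^+\). The only exception occurs when \(v^+\le\varepsilon\) in phase I. We then move to \(x+g(\varepsilon)\) and begin phase II.

For \(f=D\), an iteration needs three projections with one matrix, as in [13]. Let \(X=\operatorname{diag}(x)\), and let a subscript \(q\) denote projection onto \(X^{-1}U\). With \(b=(x-e)_q\) and \(h=(Xa)_q-u(Xd)_q\),
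\[
X^{-1}g(u)=-b+\frac{h^T(b-e)}{\|h\|^2}\,h,\qquad
\|g(u)\|_x^2=\|b\|^2+\frac{(h^Te)^2-(h^Tb)^2}{\|h\|^2}.
\]
Hence \(v^+\) is found from an equation of degree at most two.

**Lemma 2.1.** The algorithm is well defined. At each iterate there are a number \(t\ge0\), zero at the start of each phase, and a linear form \(\ell\) on \(V\) such that
\[
\ell=t(a-vd)^T\ \text{ on }U,\qquad \|f'(x)+\ell\|_x^*\le1/16.\tag{2.5}
\]
For a full step, put \(\delta=d^Tx\), \(\delta^+=d^Tx^+\), \(P=t^+\delta(v-v^+)\) and \(Q=t\delta^+(v-v^+)\). Then
\[
P\ge Q+11/400,\qquad f(x^+)-f(x)\ge P/6.\tag{2.6}
\]

**Proof:** At \(e\), take \(t=0\) and \(\ell=0\). Now suppose (2.5) holds at \(x\). For \(u=v\), the feasible set of (DFSP) is a subspace on which \(\ell\) vanishes. So \(g=g(v)\) satisfies \(\|g\|_x^2=-(f'(x)+\ell)g\), and \(\|g(v)\|_x\le1/16\). The ratio is bounded on the compact set \(\{x+g:\|g\|_x\le1/5\}\), so \(\|g(u)\|_x>1/5\) for sufficiently negative \(u\). Since \(g(u)\) is continuous, \(v^+\) exists, and \(\|g(u)\|_x\le1/5\) on \([v^+,v]\).

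Let \(g=g(u)\) be the step taken, and define \(\ell^+=-f'(x)-f''(x)g\). By optimality, \(\ell^+=t^+(a-ud)^T\) on \(U\) for some \(t^+\). The norm bound in (2.5) at the new point follows from (2.3). If the step ends phase I, then \(\ell^+\) vanishes on the new subspace \(U\), so (2.5) holds for phase II with \(t=0\).

For a full step, \(\ell(x)=\ell^+(x^+)=0\) gives \(\ell(g)=-Q\) and \(\ell^+(g)=-P\). Therefore
\[
P=f'(x)g+1/25,\qquad f'(x)g-Q\ge-1/80 .
\]
This proves the first inequality in (2.6), and hence \(t^+>0\). By (2.1),
\[
f(x^+)-f(x)\ge P-.04+.2-\ln1.2\ge P-.0224\ge P/6,
\]
because \(P\ge.0275\). ∎

Set \(T=t/\delta\). If \(t>0\), then \(\ln(T^+/T)=\ln(P/Q)\ge(P-Q)/P\), and (2.6) gives
\[
\big(f(x^+)-f(x)\big)\,\ln(T^+/T)\ge 1/225.\tag{2.7}
\]
Both factors are positive. It remains to limit the total growth of \(f\) and of \(T\). For this we use an approximate form of the Pythagorean inequality for Bregman projections.

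**Lemma 2.2.** At each iterate \(x\), and for all \(w\in\Omega\),
\[
f(x)+\tfrac12\|w-x\|_x\le f(w)+\ell(w)+\tfrac13.\tag{2.8}
\]
In particular,
\[
\|w-e\|_e\le 2f(w)+\tfrac23.\tag{2.9}
\]

**Proof:** Let \(r=\|w-x\|_x\). From (2.1), (2.5) and \(\ell(x)=0\),
\[
f(w)+\ell(w)\ge f(x)+\tfrac{15}{16}r-\ln(1+r).
\]
The minimum of \(\frac7{16}r-\ln(1+r)\) is \(\frac9{16}-\ln\frac{16}7>-\frac13\). This proves (2.8), and (2.9) is the case \(x=e\). ∎

## 3. CONVERGENCE RESULTS

For \(y>0\), let \(\kappa(y)=(e^Ty/n)/\min_jy_j\) and
\[
N(y)=90\sqrt{(1+B(y))\,\ln\big(4\kappa(y)(1+B(y))\big)} .
\]
For nonzero \(y\ge0\), define \(H(y)\ge0\) by
\[
H(y)^2=\min_{\mu>0}\sum_j(\sqrt{\mu y_j}-1)^2=n-\frac{(\sum_j\sqrt{y_j})^2}{\sum_jy_j}.
\]
Note that \(B(y)\le n\ln\kappa(y)\) and \(H(y)^2\le\min\{n-1,\ \|y-e\|_1,\ \|y-e\|^2\}\). All constants hidden in \(O(\cdot)\) are absolute.

**Theorem 3.1.** Assume (A1) and (A2), and run the algorithm with \(f=D\).

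a) For every \(\varepsilon\)-feasible \(y\) and every \(k\ge N(y)\), the point \(x^k\) is \(\varepsilon\)-feasible and \(c^Tx^k\le c^Ty\).

b) Let \(\varepsilon>0\), let \(y\) be any feasible solution of (P), for instance an optimal one, and let \(H=H(y)\). After
\[
O\Big((1+H)\ln\frac{(2+H)(1+\|y\|_\infty)}{\varepsilon}\Big)
\]
iterations, all iterates satisfy
\[
\xi^Tx^k=\varepsilon,\qquad c^Tx^k-c^Ty\le\varepsilon\,(c^Te-c^Ty).\tag{3.1}
\]

c) Suppose the equations of (P) are consistent. A run on the dual problem produces nondecreasing lower bounds \(z^k\in[-\infty,\infty)\) on the value of (P). Whenever \(s=c-A^Tu-zd-\lambda\xi>0\), we have \(z^k\ge z\) for all \(k\ge N((s,1,\frac12))\), with \(N\) taken in dimension \(n+2\). Under (A3), such an \(s\) exists.

We first count the iterations for general \(f\).

**Lemma 3.2.** Let \(y\) be a positive multiple of an \(\varepsilon\)-feasible point, and put \(\beta=1+f(y)\) and \(\rho=1+\|e-y\|_y\). If \(k\ge63\sqrt{\beta\ln(8\beta\rho)}\), then \(x^k\) is \(\varepsilon\)-feasible and \(c^Tx^k\le c^Ty/d^Ty\).

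**Proof:** Suppose a phase begins with \(m\ge1\) full steps, through points \(x_0,\dots,x_m\), and that \(v_m\ge a^Ty/d^Ty\). We bound \(m\).

Since \(y\in U\), we have \(\ell_i(y)\le0\) for all \(i\le m\). Lemma 2.2 gives
\[
f(x_i)\le\beta-\tfrac23,\qquad \|y-x_i\|_{x_i}\le2\beta-\tfrac43,\qquad \|x_i-e\|_e\le2\beta-\tfrac23 .
\]
By (2.4), \(\delta_1\le7\beta/3\) and \(1=d^Te\le\rho\,d^Ty\le2\beta\rho\,\delta_m\). Hence
\[
\delta_1/\delta_m\le5\beta^2\rho.\tag{3.2}
\]

Write \(\ell=\ell_m\). By (2.8), \(-\ell(w)\le f(w)+\frac13\) on \(\Omega\). We apply this at two points. First let \(h=(y-e)/(2\rho)\), so that \(\|h\|_y<\frac12\). Adding (2.2) for \(h\) and \(-h\), and using \(f\ge0\), we get \(f(y+h)\le2f(y)+.4\). Since \(\ell(y)\le0\),
\[
\ell(e)/(2\rho)\le-\ell(y+h)\le2\beta-1,\qquad\text{so}\qquad \ell(e)+1\le4\beta\rho .
\]
Next let \(h'=(e-x_0)/(4\beta)\), so that \(\|h'\|_e<\frac12\) and \(f(e+h')\le.2\). Then \(-\ell(e+h')\le1\), which gives
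\[
\ell(x_0)\le(1+4\beta)(\ell(e)+1)\le20\beta^2\rho .
\]
On the other hand, (2.6) for the first step shows that
\[
\ell(x_0)=t_m\delta_0(v_0-v_m)\ge t_m\delta_0(v_0-v_1)\ge\tfrac{11}{400}\,t_m/t_1 .
\]
So \(t_m/t_1\le728\beta^2\rho\), and with (3.2) we obtain \(T_m/T_1\le(8\beta\rho)^4\).

Sum the square roots of (2.7) over the last \(m-1\) steps. The Cauchy–Schwarz inequality yields
\[
m-1\le15\sqrt{f(x_m)\ln(T_m/T_1)}\le M:=30\sqrt{\beta\ln(8\beta\rho)} .
\]
Thus phase I ends within \(M+2\) steps. Within \(M+2\) more, the cost is at most \(c^Ty/d^Ty\), and it never increases afterwards. Finally, \(2M+4\le63\sqrt{\beta\ln(8\beta\rho)}\). ∎

**Proof of theorem 3.1:** (a) Scale \(y\) so that \(e^Ty=n\). Then \(\beta=1+B(y)\) and \(y\ge e/\kappa\), where \(\kappa=\kappa(y)\). By (2.9), \(\rho\le1+\kappa\|y-e\|\le2\kappa\beta\). So \(\ln(8\beta\rho)\le2\ln(4\kappa\beta)\), and lemma 3.2 applies.

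(b) The minimum defining \(H\) is attained at \(\mu=(\sum\sqrt{y_j}/\sum y_j)^2\ge1/\|y\|_\infty\). Define \(\theta\) by
\[
1/\theta=1+(1-\varepsilon)/(\mu\varepsilon)\le(1+\|y\|_\infty)/\varepsilon .
\]
Then \(w=(1-\theta)\mu y+\theta e\) is a multiple of the \(\varepsilon\)-feasible point \((1-\varepsilon)y+\varepsilon e\).

Put \(r=\sqrt{\mu y_j}\). If \(r\ge\frac12\), convexity and the inequality \(\phi(r)\le(r-1)^2/r\) give
\[
\phi(w_j)\le\phi(r^2)=(r-1)^2+2\phi(r)\le5(r-1)^2 .
\]
If \(r<\frac12\), then \(\theta\le w_j\le1\), so \(\phi(w_j)\le\ln(1/\theta)\le4(r-1)^2\ln(1/\theta)\). Hence, for the point \(w\), we have \(\beta\le1+5H^2\ln(3/\theta)\). As in (a), \(\rho\le2\beta/\theta\). Lemma 3.2 now gives the result.

(c) Let \(\tilde x\) solve the equations of (P), and let \(\mathcal L\) be the span of \(d\), \(\xi\) and the rows of \(A\). In nonnegative variables \((s,\sigma,\pi)\), with \(\tau\) abbreviating \(2\pi-\sigma\), consider
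\[
\min\ \tilde x^T(s-\sigma c),\qquad s-\sigma c-\tau(e-c)\in\mathcal L,\quad \sigma=1,\quad\tau=0 .
\]
This problem has the form (P) and satisfies (A1) and (A2). Its feasible points are the vectors \((s,1,\frac12)\) with \(s=c-A^Tu-zd-\lambda\xi\ge0\), and the cost of such a point is \(-z\). By weak duality, \(z\) is a lower bound for (P).

Run the algorithm on this problem with tolerance zero. Let \(z^k=-\infty\) in phase I, and let \(z^k\) be minus the current cost in phase II. Part (a) gives the stated bound.

Under (A3), a theorem of the alternative gives \(t\ge0\) and \(l\in\mathcal L\) with \(tc-l>0\). We may increase \(t\) slightly and then divide by it to obtain \(s>0\). ∎

Part (c) bounds the iteration at which the first finite lower bound appears. It also gives a rate. Suppose (P) has optimal value \(z^*\) and optimal dual slack \(s^*\), and let \(\hat s>0\) be a dual slack with value \(\hat z\). Taking \(s=(1-\gamma)s^*+\gamma\hat s\), where \(0<\gamma<1\), we get \(z^*-z^k\le\gamma(z^*-\hat z)\) after \(O(\sqrt n\ln(nC/\gamma))\) iterations. Here \(C=\max\{1,\|s^*\|_\infty,\|\hat s\|_\infty\}/\min\{\frac12,\min_j\hat s_j\}\).

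## 4. TAKING LONGER STEPS

Theorem 3.1 charges a square root for all changes in the variables, however moderate. We now flatten the barrier on \([\frac12,2]\). This shortens the path but makes it harder to follow, and the first effect outweighs the second. In this section a *projection* is a diagonally weighted least-squares problem whose constraints are the rows of \(A\) and at most three further rows.

**Theorem 4.1.** Assume (A1). Suppose we are given \(E_0\ge1\), \(D_0\ge2E_0\) and \(\kappa\ge1\). There is an algorithm that, for every \(\varepsilon\)-feasible \(y\) with \(E(y)\le E_0\), \(D(y)\le D_0\) and \(y\ge e/\kappa\), generates an \(\varepsilon\)-feasible \(x\) with \(c^Tx\le c^Ty\) within
\[
O\Big(D_0^{1/3}E_0^{1/6}\sqrt{\ln(\kappa D_0)}\ \ln^3(D_0/E_0)\Big)
\]
projections.

We begin with the direction-finding routine. It is the method of [3], arranged so that its cost depends on the least weight and not on \(n\).

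**Lemma 4.2.** Let \(\mathcal G\) be a nonempty affine subspace, and let \(w_j\ge1/W\) for all \(j\), where \(W\ge1\). With \(O(W^{1/3})\) weighted least-squares problems over \(\mathcal G\), we can either find \(\hat g\in\mathcal G\) with
\[
\sum_j w_j\hat g_j^2\le2,\qquad \|\hat g\|_\infty\le1+8\log_2(1+W),
\]
or conclude that no \(g^*\in\mathcal G\) has \(\sum w_j(g_j^*)^2\le1\) and \(\|g^*\|_\infty\le1\).

**Proof:** Put \(m=\lceil W^{1/3}\rceil\), \(\omega=8m\) and initially \(R=w\). Repeatedly let \(g\) minimize \(\sum R_jg_j^2\) over \(\mathcal G\), with value \(\mathcal E\), and take the first applicable action.

1. If \(\mathcal E>2\), report failure.
2. If some \(|g_j|>\omega\), double one such \(R_j\).
3. Otherwise accept \(g\), and multiply \(R_j\) by \(1+|g_j|/\omega\) for each \(j\) with \(|g_j|\ge1\).

After \(m\) acceptances, return the average \(\hat g\) of the accepted vectors.

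The value \(\mathcal E\) never decreases. For \(g'\in\mathcal G\) we have \(\sum R_ig_i'^2=\mathcal E+\sum R_i(g_i'-g_i)^2\), and \((g_j'-g_j)^2+g_j'^2\ge g_j^2/2\). So doubling \(R_j\) raises \(\mathcal E\) by at least \(R_j\omega^2/2\). All doublings before the latest therefore add at most \(4/\omega^2\) to \(\sum R_j\), and the latest adds at most \(2/\omega^2\). Each adds at least \(1/W\), so there are at most \(6W/\omega^2\le m\) of them.

An acceptance adds at most \(\mathcal E/\omega\le2/\omega\). Hence \(\sum(R_j-w_j)\le1\) throughout. If \(g^*\) exists, this forces \(\mathcal E\le2\), so a report of failure is correct.

Finally, \(R_j/w_j\le1+W\), and \(1+u\ge2^u\) on \([0,1]\). Thus the accepted values \(|g_j|\ge1\) sum to at most \(\omega\log_2(1+W)\), which bounds \(\|\hat g\|_\infty\). The other bound follows from convexity. ∎

Put \(K=D_0/E_0\) and \(L=\log_2(2K)\ge2\). Let \(w(s)=1/K\) on \([\frac12,2]\) and \(w(s)=1\) outside \((\frac14,4)\). On the two remaining intervals, interpolate \(\ln w\) linearly in \(\ln s\). Define \(\psi\) by
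\[
\psi(1)=\psi'(1)=0,\qquad \psi''(s)=w(s)/s^2,
\]
and in this section let \(f(x)=\sum\psi(x_j)\). Then \(\phi/K\le\psi\le\phi\), and \(\psi=\phi/K\) on \([\frac12,2]\). Hence \(f(y)\le2E_0\) for every \(y\) in the theorem.

In phase I, let \(a=\xi\) and \(S=\{x\in\Omega:d^Tx=1\}\). In phase II, let \(a=c\) and let \(S\) be the set of \(\varepsilon\)-feasible points. Write \(f_t(x)=f(x)+ta^T(x-y)\). The unknown \(y\) contributes only a constant, which the algorithm does not need.

**Lemma 4.3.** Given \(x\in S\) and \(t\), with \(O((KL)^{1/3})\) projections we can either move within \(S\) and decrease \(f_t\) by at least \(2^{-16}L^{-2}\), or conclude that \(f_t>f_t(x)-1\) on \(S\).

**Proof:** Let \(X=\operatorname{diag}(x)\), \(\gamma=X\nabla f_t(x)\), \(\|g\|_w^2=\sum w(x_j)g_j^2\) and \(r=1/(8L)\). The function \(\ln\psi''\) is \(2L\)-Lipschitz in \(\ln s\). So a relative change of at most \(r\) in \(s\) changes \(\psi''\) by a factor of at most 2, and
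\[
\tfrac14\|g\|_w^2\le f_t(x+Xg)-f_t(x)-\gamma^Tg\le\|g\|_w^2\qquad(\|g\|_\infty\le r).\tag{4.1}
\]
Let \(\mathcal G\) consist of the \(g\) with \(Xg\) parallel to \(S\) and \(\gamma^Tg=-1/128\). If \(\mathcal G\) is empty, \(x\) minimizes \(f_t\) on \(S\). Otherwise apply lemma 4.2 with weights \(w(x_j)/L\) and \(W=KL\).

If it succeeds, then \(\|\hat g\|_w^2\le2L\) and \(\|\hat g\|_\infty\le17L\). With \(\alpha=1/(256L^2)\), inequality (4.1) shows that the step \(\alpha X\hat g\) decreases \(f_t\) by at least \(\alpha/128-2L\alpha^2\ge2^{-16}L^{-2}\).

It remains to prove success when some \(x'\in S\) has \(f_t(x')\le f_t(x)-1\). We may assume that \(\chi(s)=f_t(x+s(x'-x))\) attains its minimum over \([0,1]\) at \(s=1\). Let \(\sigma=\|X^{-1}(x'-x)\|_\infty\). If \(\sigma\le128\), then \(\chi(1/128)\le\chi(0)-1/128\) by convexity.

If \(\sigma>128\), then \(x_j'=(1+\sigma)x_j\) for some \(j\). One of the intervals \([2x_j,4x_j]\) and \([64x_j,128x_j]\) misses \((\frac14,4)\), so \(\psi'(128x_j)-\psi'(2x_j)\ge1/(128x_j)\). Thus
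\[
\chi'(1/\sigma)\le\chi'(1/\sigma)-\chi'(1)\le-\sigma/128,
\]
and \(\chi(1/\sigma)\le\chi(0)-1/128\).

In both cases, a step with relative changes at most 1 decreases \(f_t\) by at least \(1/128\). Let \(Xg\) be \(r\) times this step, and put \(b=-\gamma^Tg\). Convexity and (4.1) give \(b\ge r/128+\frac14\|g\|_w^2\). Then \(g^*=g/(128b)\) lies in \(\mathcal G\), with \(\|g^*\|_\infty\le1\) and \(\|g^*\|_w^2\le1/(32r)\le L\). So lemma 4.2 cannot report failure. ∎

We can now state the algorithm. Since \(E(y)\le E_0\) implies \(y_j\ge\exp(-E_0-1)\), we may assume \(\ln\kappa\le E_0+1\). Put
\[
\beta=1+2E_0,\qquad\Lambda=\ln(\kappa D_0),\qquad\eta=\min\{1,\sqrt{\Lambda/\beta}\}.
\]
Start at \(x=e\). At the beginning of each phase, compute the orthogonal projection \(a_S\) of \(a\) onto the subspace parallel to \(S\). Stop if it is zero, since \(a^Tx\) is then constant on \(S\). Otherwise set
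\[
t=t_0:=1/(9K\beta\|a_S\|).
\]
Apply lemma 4.3 repeatedly, multiplying \(t\) by \(1+\eta\) whenever it makes no move. If a move in phase I would give \(\xi^Tx\le\varepsilon\), shorten it so that \(\xi^Tx=\varepsilon\), and begin phase II. By convexity, the shortened move does not increase \(f_t\).

**Proof of theorem 4.1:** Consider a phase while \(a^Tx\ge a^Ty\), and define
\[
m(t)=\inf\{f_t(x'):x'\in S,\ a^Tx'\ge a^Ty\},\qquad G(x,t)=f_t(x)-m(t)\ge0 .
\]
On \(t\ge0\), the function \(m\) is concave and nondecreasing, with \(0\le m\le f(y)\). Every move except the last decreases \(G\) by at least \(2^{-16}L^{-2}\). We bound the increases of \(G\), its initial value, and the number of updates of \(t\).

*Increases.* Put \(t_i=t_0(1+\eta)^i\) and \(\Delta_i=m(t_i)-m(t_{i-1})\ge0\). Since \(f_t(x)\) is affine in \(t\),
\[
G(x,t_{i+1})+(1+\eta)G(x,t_{i-1})=(2+\eta)G(x,t_i)+(1+\eta)\Delta_i-\Delta_{i+1}.
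\]
When \(t_i\) is updated we have \(G(x,t_i)\le1\), and therefore
\[
G(x,t_{i+1})\le3+(1+\eta)\Delta_i-\Delta_{i+1}.\tag{4.2}
\]
Concavity gives \(\Delta_0\le\eta f(y)\), and \(\sum\Delta_i\le f(y)\). So \(I\) updates increase \(G\) by at most \(3I+2\eta\beta\) in total.

*Initial values.* By (2.9) applied to \(D\), every \(x\in\Omega\) has \(\|x-e\|\le2Kf(x)+1\). If \(x\in S\) and \(f(x)\le3\beta\), it follows that \(\|x-y\|\le9K\beta\), and hence
\[
G(x,t_0)\le G(x,0)+t_0a^T(x-y)\le G(x,0)+1 .
\]
Thus phase I starts with \(G\le1\). By (4.2), it keeps \(G\le3+2f(y)\), so its last point \(x\) has \(f(x)\le G+m\le3\beta\). Also, the function \(f_t\) of phase I equals \(f\) on the \(\varepsilon\)-feasible set. Hence the value \(G(x,0)\) of phase II is at most the final value of \(G\) in phase I, and the change of phase increases \(G\) by at most 1.

*Updates.* Let \(h=a_S/(2\kappa\|a_S\|)\), so that \(y\pm h\in S\). Since \(\phi-\psi\) is convex,
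\[
f(y+h)+f(y-h)-2f(y)\le-\sum_j\ln(1-h_j^2/y_j^2)<1 .
\]
Whenever \(t\) is updated, lemma 4.3 therefore gives
\[
0\le f_t(x)<f_t(y-h)+1\le2\beta-t\|a_S\|/(2\kappa).
\]
So \(t\le36K\kappa\beta^2t_0\), and there are \(O(\Lambda/\eta)\) updates in each phase.

The number of applications of lemma 4.3 is thus
\[
O\big(L^2(\Lambda/\eta+\eta\beta)\big)=O\big(L^2(\Lambda+\sqrt{E_0\Lambda})\big).
\]
Since \(\ln\kappa\le E_0+1\), we have \(\Lambda=O(E_0L)\), so this is \(O(L^{5/2}\sqrt{E_0\Lambda})\). Multiplying by \((KL)^{1/3}\) completes the proof. ∎

**Corollary 4.4.** Let \(1\le p\le n\) and \(0<\varepsilon<1\) be given. Suppose \(y\le2e\) is feasible in (P) and has at most \(p\) components below \(\frac12\). Then an \(\varepsilon\)-feasible point satisfying (3.1) is found within
\[
O\big(n^{1/3}p^{1/6}\ln^3(2n/p)\,\ln(3n/\varepsilon)\big)
\]
projections.

**Proof:** Apply theorem 4.1 to \((1-\varepsilon)y+\varepsilon e\), with \(\kappa=1/\varepsilon\), \(E_0=p\ln(3n/\varepsilon)\) and \(D_0=2n\ln(3n/\varepsilon)\). ∎

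For \(p=n\) this is the usual square-root bound from a large starting point. The corollary gains only when \(y\) has few zero components, so it helps at a vertex only if \(\dim V\) is small. Theorem 4.1 itself also applies to a positive near-optimal \(y\). This is the relevant case when a problem is perturbed and solved again to the same accuracy.

## 5. CHANGING THE BARRIER

The quantity \(B(y)\) counts a variable again each time it is duplicated. To avoid this, call a set \(I\) of indices *independent* if the coordinates \(x_j\), \(j\in I\), are linearly independent on \(V\). Define
\[
B^*(y)=\min_{\mu>0}\ \max_{I\text{ independent}}\ \sum_{j\in I}\phi(\mu y_j),\qquad
\kappa^*(y)=\frac{\max_jy_j}{\min_jy_j}.
\]
Then \(B^*(y)\le B(y)\) and \(B^*(y)\le\dim V\cdot\ln\kappa^*(y)\).

Let the columns of \(Z\) be a basis of \(V\). By (A1), no row of \(Z\) is zero. For such a matrix, Lee and Sidford [8, section 5] construct a standard self-concordant barrier \(F\) on \(\Omega\) with
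\[
0<F''(x)[h,h]\le C\ln^6(2n)\sum_jw_j(x)h_j^2/x_j^2\qquad(0\ne h\in V).\tag{5.1}
\]
Here \(C\) is absolute, and the Lewis weights \(w_j(x)\) are the leverage scores of a positive row scaling of \(Z\).

**Theorem 5.1.** Assume (A1) and (A2), and run the algorithm of section 2 with \(f(x)=F(x)-F(e)-F'(e)(x-e)\), using exact derivatives. Then theorem 3.1(a) holds with \(N(y)\) replaced by
\[
O\Big(\ln^3(2n)\sqrt{(1+B^*(y))\ln(2n\kappa^*(y))}\Big).
\]

**Proof:** Scale \(y\) so that the minimum defining \(B^*\) is attained at \(\mu=1\). Then \(\max_jy_j\ge1\), since otherwise increasing \(\mu\) would decrease every term. Thus \(y\ge e/\kappa^*(y)\).

Put \(h=y-e\) and \(a_j(s)=h_j^2/(1+sh_j)^2\). By the Cauchy–Binet formula, \(w(x)\) is a convex combination of incidence vectors of independent sets. Hence \(\sum_jw_j(x)a_j(s)\) is at most the largest \(a(s)\)-weight of an independent set.

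Among indices with \(h_j>0\), the order of the \(a_j(s)\) is the same for all \(s\in[0,1]\). The greedy algorithm therefore gives a single independent set \(I^+\) of such indices that has maximum weight for all \(s\). Define \(I^-\) likewise for \(h_j<0\). Since \(\int_0^1(1-s)a_j(s)\,ds=\phi(y_j)\), Taylor's formula and (5.1) give
\[
f(y)\le C\ln^6(2n)\sum_{j\in I^+\cup I^-}\phi(y_j)\le2C\ln^6(2n)\,B^*(y).
\]
Also, (5.1) gives \(\|e-y\|_y^2\le Cn\ln^6(2n)\,\kappa^*(y)^2\). Now apply lemma 3.2. ∎

## 6. TWO EXAMPLES

We first show that theorem 3.1(b) fails for the algorithm of [13], with the stepsize used in its convergence theorem. Take \(n=5\), \(0<\gamma<\frac12\), and
\[
A=(0,0,1,1,-2),\qquad \xi^Tx=x_1,\qquad d^Tx=x_2,\qquad c^Tx=x_3+\gamma x_5 .
\]
Assumptions (A1)–(A3) hold, and \(y=(0,1,0,0,0)\) is optimal with \(H(y)=2\). Our algorithm reaches (3.1) in \(O(\ln(2/\varepsilon))\) iterations, uniformly in \(\gamma\).

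In the notation of [13], the fourth components of \(\bar d_q\) and \(\bar\xi_q\) vanish, and that of \(\bar c_q\) has the sign of \(2\gamma x_5^2-x_3^2\). So the relaxation (RP) is unbounded, and the lower bound remains \(-\infty\), as long as \(x_3/x_5>\sqrt{2\gamma}\).

During this time the scaled direction is constrained by \(g_1\le-1\) and \(g_2\le-1\). Its optimality conditions read
\[
g=\bar A^Tu+\pi e-\lambda\bar\xi-\mu(\bar c-v\bar d)-\nu\bar d,\qquad\lambda,\mu,\nu\ge0 .
\]
Multiplying by \(e^T\) shows that \(\pi\ge0\). Since \(g_1=\pi-\lambda x_1\le-1\), we have \(\lambda>0\), and so \(g_1=-1\). The ratio \(x_1/x_2\) therefore does not decrease.

Each scaled step has length below \(2/3\), so it divides \(x_3/x_5\) by at most 5. Consequently \(\xi^Tx^k\ge1\) for all \(k\le\log_{25}(1/(2\gamma))\), which is arbitrarily large.

The second example concerns short-step methods. By this we mean methods that start at \(e\), stay in \(\Omega\), and move from \(x\) to a positive multiple of \(X(e+g)\) with \(\|g\|\le2/3\). Let \(n\ge2p\), and let \(Ax=0\) express
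\[
x_1=\dots=x_p,\qquad x_{p+1}=\dots=x_{2p}.
\]
Take \(\xi^Tx=x_1\), \(d^Tx=x_{2p}\) and \(c=0\). Each step has \(|g_1|,|g_{2p}|\le2/(3\sqrt p)\), so it changes \(\ln(x_1/x_{2p})\) by at most \(4/\sqrt p\). At least \(\frac14\sqrt p\,\ln(1/\varepsilon)\) steps are therefore needed to reach an \(\varepsilon\)-feasible point.

The feasible point with \(p\) zeros followed by ones has \(H^2\le p\). So, for \(\varepsilon\le1/(p+1)\), theorem 3.1(b) is best possible for short-step methods, up to a constant factor.

Now take \(p=n/2\) and \(\varepsilon=\frac12\). Every short-step method then needs \(\Omega(\sqrt n)\) steps. Theorem 4.1 applies with \(E_0=1\), \(D_0=n\) and \(\kappa=2\), and guarantees \(O(n^{1/3}\ln^{7/2}n)\) projections.
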